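# A Short Proof of the Bernstein–Von Mises Theorem for Bagged Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging Bayesian posteriors over bootstrap datasets ("BayesBag") guards against overconfidence when the model is wrong. The main support for the method is a Bernstein–Von Mises theorem of Huggins and Miller, whose proof uses bootstrap empirical process theory and the Bernstein–Von Mises theorem for misspecified models. We give a direct proof that uses neither. It consists of a variance bound, an exponential moment bound, and the central limit theorem. It needs two moments instead of three and yields convergence in total variation.

The published statement needs a correction. Its concentration hypothesis and its conclusion are both almost sure, and we show that it is then vacuous if the score has nonzero covariance and can be false otherwise. We therefore prove the theorem with both in probability. The same argument gives almost sure convergence for smooth models, and gives the published statement once a missing condition on the likelihood is added.

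## 1. Introduction

A posterior computed under a misspecified model can be far too narrow. One remedy is to apply bagging (Breiman, 1996) to it, as suggested by Waddell, Kishino and Ota (2002), Douady et al. (2003), and Bühlmann (2014). Given data $X_{1:N}$, draw $X^*_{1:M}$ from them with replacement and form the *bagged posterior*
$$\Pi_N^*(\cdot):=\mathbb E\{\Pi(\cdot\mid X^*_{1:M})\mid X_{1:N}\}.$$
The main theorem of Huggins and Miller (2019, Section 3.4) says that when $M/N\to c$, the centered and rescaled bagged posterior is asymptotically normal with covariance
$$\Sigma:=J^{-1}/c+J^{-1}IJ^{-1}/c.\tag{1}$$
Here $J^{-1}$ is the model-based covariance and $J^{-1}IJ^{-1}$ is the sandwich covariance.

The hard step in their proof is a quadratic expansion of the bootstrap log-likelihood that is uniform in the local parameter. In this paper we avoid that step. A posterior involves only integrals of the likelihood, so a pointwise expansion and a second moment bound are enough.

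We do not prove the theorem word for word, because in that form it is false (Proposition 3.3). Theorem 3.1 proves it for the entire original class of models, with "almost surely" replaced by "in probability" in both the concentration hypothesis and the conclusion. Theorem 3.2 gives almost sure convergence under an additional condition, which cannot be dropped. Throughout, we make explicit the usual condition on the prior, which the original proof uses without listing it.

**Overview.** Section 2 explains the approach. Section 3 states the results, and Section 4 discusses earlier work. The whole proof of Theorem 3.1 is in Appendices A.1 and A.2. The remaining appendices concern only almost sure convergence.

## 2. Approach and motivation

The structure of the result is already visible in the simplest model.

**Example 2.1** (Gaussian location model). Take the model $\mathcal N(\theta,1)$ and the prior $\mathcal N(0,1)$, and let the data have mean $\theta_\circ$ and variance $\sigma^2\in(0,\infty)$. Put
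$$\rho=M/(M+1),\qquad \Delta_N=N^{1/2}(\bar X-\theta_\circ),\qquad W_N=N^{1/2}(\bar X^*-\bar X).$$
A draw $\vartheta^*$ from the bagged posterior can be written, with $\xi$ an independent standard normal variable, as
$$N^{1/2}(\vartheta^*-\theta_\circ)=\Delta_N+\rho W_N+\{N/(M+1)\}^{1/2}\xi+N^{1/2}(\rho-1)\bar X.$$
Given the data, the first term is constant and the last tends to zero. The middle terms have limiting variances $\sigma^2/c$ and $1/c$, in agreement with (1).

The example also shows why the mode of convergence matters. The sequence $\Delta_N$ is bounded in probability, but it is almost surely unbounded by the law of the iterated logarithm. So the bagged posterior concentrates at rate $N^{-1/2}$ around $\theta_\circ$ in probability, but not almost surely.

For a general model, we must show that the posterior of $h=N^{1/2}(\theta-\theta_\circ)$ given $X^*_{1:M}$ is close to a normal distribution centered at $\Delta_N+W_N$. Let $L_N(h)$ be the bootstrap log-likelihood ratio. We take expectations over the data and the resampling together. For fixed $h$, a variance bound shows that $L_N(h)$ is close to the required quadratic. After discarding an event of vanishing probability, the mean of $e^{2L_N(h)}$ is bounded, and this permits integration over $h$. It then remains to average normal distributions over $W_N$.

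## 3. Theory of the bagged posterior

### 3.1 Background

Let $X_1,X_2,\ldots$ be i.i.d. with distribution $P$. The model has jointly measurable densities $p_\theta(x)$, with $\theta$ in an open set $\Theta\subseteq\mathbb R^D$. Write $\ell_\theta=\log p_\theta$ and $\nu f=\int f\,d\nu$, and let $\theta_\circ$ maximize $P\ell_\theta$. Posteriors are assumed to be well defined.

The prior has a density $\pi_0$ that is continuous and positive at $\theta_\circ$. Huggins and Miller rely on this through their use of Kleijn and van der Vaart (2012, Theorem 2.1). Remark A.2 shows that some such condition is necessary.

We write $\mathbb P_N$ and $\mathbb P_N^*$ for the empirical distributions of $X_{1:N}$ and $X^*_{1:M}$, and $\mathbb E^*$ for expectation given the data. Let $B_R=\{h:\|h\|\le R\}$ and $d(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. The assumptions are numbered as in the original theorem.

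- **(i)** The map $\theta\mapsto\ell_\theta(X_1)$ is differentiable in probability at $\theta_\circ$, with gradient $\dot\ell(X_1)$.
- **(ii)** For some neighborhood $U$ of $\theta_\circ$ and some $m$ with $Pm^2<\infty$, every $\theta,\theta'\in U$ satisfy $|\ell_\theta-\ell_{\theta'}|\le m\|\theta-\theta'\|$, $P$-almost surely.
- **(iii)** For a symmetric matrix $J$, as $\theta\to\theta_\circ$,
$$-P(\ell_\theta-\ell_{\theta_\circ})=\tfrac12(\theta-\theta_\circ)^\top J(\theta-\theta_\circ)+o(\|\theta-\theta_\circ\|^2).$$
- **(iv)** $J$ is invertible.
- **(v)** For all constants $C_N\to\infty$, $\Pi_N^*(\|\theta-\theta_\circ\|>C_N/M^{1/2})\to0$ in probability.
- **(vi)** $c_N:=M/N\to c\in(0,\infty)$.

Since $\theta_\circ$ is a maximizer, $J$ is positive definite. Define
$$I:=\operatorname{Cov}\{\dot\ell(X_1)\},\qquad \Delta_N:=N^{1/2}J^{-1}(\mathbb P_N-P)\dot\ell.$$
For $\vartheta^*\sim\Pi_N^*$, let $\bar Q_N$ be the distribution of $N^{1/2}(\vartheta^*-\theta_\circ)-\Delta_N$ given the data.

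### 3.2 Bernstein–Von Mises theorem

**Theorem 3.1.** *Under (i)–(vi), with $\Sigma$ as in (1),*
$$d\big(\bar Q_N,\mathcal N(0,\Sigma)\big)\to0\quad\text{in probability}.$$

Appendix A.2 contains the proof. Assumption (v) cannot be weakened: since $\Delta_N$ is bounded in probability, the conclusion implies (v).

### 3.3 Almost sure convergence

To obtain convergence along individual data sequences, we follow Example 2.1 and center at $\theta_N:=\theta_\circ+\Delta_N/N^{1/2}$. The additional condition concerns the likelihood of the original data:
$$\sup_{h\in B_R}\Big|N\mathbb P_N\big(\ell_{\theta_N+h/N^{1/2}}-\ell_{\theta_N}\big)+\tfrac12h^\top Jh\Big|\to0\quad\text{for every }R.\tag{Q}$$

**Theorem 3.2.** *Assume (i)–(iv) and (vi). Suppose that either $I=0$, or $\theta\mapsto\ell_\theta(x)$ is $C^1$ on $U$ for $P$-almost every $x$. Then $d(\bar Q_N,\mathcal N(0,\Sigma))\to0$ for almost every data sequence along which $(\bar Q_N)$ is tight and (Q) holds.*

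*Moreover, (Q) holds almost surely if, for $P$-almost every $x$, the map $\theta\mapsto\ell_\theta(x)$ is $C^3$ on $U$ with second and third partial derivatives bounded by $m(x)$.*

We can now compare with the published statement. It assumes $Pm^3<\infty$ and replaces (v) by

- **(v′)** For almost every data sequence, $\Pi_N^*(\|\theta-\theta_\circ\|>C_N/M^{1/2})\to0$ for all $C_N\to\infty$.

Its conclusion is that $\bar Q_N\to\mathcal N(0,\Sigma)$ weakly, almost surely.

**Proposition 3.3.** *Assume (i)–(iv) and (vi).*

1. *If $I\ne0$, then (v′) fails, even if its null set is allowed to depend on $(C_N)$.*
2. *If (v′) holds and (Q) holds almost surely, then $d(\bar Q_N,\mathcal N(0,\Sigma))\to0$ almost surely.*
3. *There is a model satisfying these assumptions and (v′) for which, almost surely, $\bar Q_N$ does not converge weakly to $\mathcal N(0,\Sigma)$. In this model the prior is uniform, $m$ has all moments, each $\ell_\theta(x)$ is $C^\infty$ in $\theta$, and $J=-P\nabla^2\ell_{\theta_\circ}$.*

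Thus the published statement holds vacuously when $I\neq0$, holds whenever (Q) does, and is false in general. The same applies to its later version (Huggins and Miller, 2024, Theorem 4.1), which assumes $2+\delta$ moments and almost sure differentiability. The covariance formula (1) is unaffected.

### 3.4 Extensions

**Rough likelihoods.** The proof of Theorem 3.1 uses (ii) only with $\theta'=\theta_\circ$. No continuity in $\theta$ is needed at any other point.

**Other losses.** The proof never uses that $p_\theta$ integrates to one. It therefore covers bagged Gibbs posteriors, in which $-\ell_\theta$ is a general loss satisfying the same assumptions.

## 4. Discussion

### 4.1 Earlier work

The limit (1), and the plan of approximating each bootstrap posterior by a normal distribution and then averaging, are due to Huggins and Miller (2019). Fan et al. (2025) give an analogue for variational posteriors. Wang, Fong and Frazier (2026) give one for martingale posteriors, stated in probability. For posteriors without bagging, Miller (2021) proves almost sure normality under conditions on third derivatives.

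The tools we use are classical. Conditioning on slowly growing balls comes from Le Cam's method, as presented in van der Vaart (1998, Chapter 10) and Kleijn and van der Vaart (2012). Studying posteriors through integrals of the local likelihood ratio is the approach of Ibragimov and Has'minskii (1981). Cremers and Kadelka (1986) showed that finite-dimensional convergence and uniform integrability suffice for convergence of integral functionals, and Lemma A.1 is an elementary instance of that principle. The central limit theorem for a bootstrap mean is in Bickel and Freedman (1981). Inequality (4) below is the familiar comparison of multinomial and Poisson counts.

Our contribution to the proof is the observation that this comparison supplies the needed uniform integrability from the second moment in (ii) alone.

### 4.2 The benefits of a direct proof

The table lists the results invoked by Huggins and Miller (2019) and what replaces them.

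| Original proof | Present proof |
|---|---|
| Uniform local expansion, based on entropy bounds (van der Vaart, 1998, Lemma 19.31; Kleijn and van der Vaart, 2012, Lemma 2.1) | The variance bound (2) at a single $h$ |
| Bootstrap Donsker theorem (van der Vaart and Wellner, 1996, Theorem 3.6.3) | The moment bound (5) at a single $h$ |
| Misspecified Bernstein–Von Mises theorem (Kleijn and van der Vaart, 2012, Theorem 2.1) | Lemma A.1, proved in full |

The proof of Theorem 3.1 contains no supremum of a random process, so it needs neither chaining nor outer probabilities.

## References

Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* 9, 1196–1217.

Breiman, L. (1996). Bagging predictors. *Mach. Learn.* 24, 123–140.

Bühlmann, P. (2014). Discussion of Big Bayes Stories and BayesBag. *Statist. Sci.* 29, 91–94.

Cremers, H. and Kadelka, D. (1986). On weak convergence of integral functionals of stochastic processes with applications to processes taking paths in $L_p^E$. *Stochastic Process. Appl.* 21, 305–317.

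Douady, C. J., Delsuc, F., Boucher, Y., Doolittle, W. F. and Douzery, E. J. P. (2003). Comparison of Bayesian and maximum likelihood bootstrap measures of phylogenetic reliability. *Mol. Biol. Evol.* 20, 248–254.

Fan, S., Ohn, I., Dunson, D. and Lin, L. (2025). Variational bagging: a robust approach for Bayesian uncertainty quantification. arXiv:2511.20594.

Huggins, J. H. and Miller, J. W. (2019). Robust inference and model criticism using bagged posteriors. arXiv:1912.07104.

Huggins, J. H. and Miller, J. W. (2024). Reproducible parameter inference using bagged posteriors. *Electron. J. Stat.* 18, 1549–1585.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer.

Kleijn, B. J. K. and van der Vaart, A. W. (2012). The Bernstein-Von-Mises theorem under misspecification. *Electron. J. Stat.* 6, 354–381.

Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. *J. Mach. Learn. Res.* 22(168).

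van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Waddell, P. J., Kishino, H. and Ota, R. (2002). Very fast algorithms for evaluating the stability of ML and Bayesian phylogenetic trees from sequence data. *Genome Inform.* 13, 82–92.

Wang, H., Fong, E. and Frazier, D. T. (2026). Bagged martingale posteriors: calibrated uncertainty quantification for predictive resampling. arXiv:2609.30622.

## Appendix A. Proofs

### A.1 A lemma on random densities

**Lemma A.1.** *Let $V$ be positive definite, let the random vectors $Z_N$ be bounded in probability, and put $g_N(h)=\exp(h^\top VZ_N-h^\top Vh/2)$. Let $Q_N$ be random probability measures on $\mathbb R^D$ with densities proportional to jointly measurable random functions $q_N\ge0$. Suppose that:*

- *(a) for almost every $h$, $q_N(h)/g_N(h)\to1$ in probability;*
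- *(b) for some events $A_N$ with $\Pr(A_N)\to1$, $\limsup_N\mathbb E\{1_{A_N}\int_{B_R}q_N^2\}<\infty$ for every $R$;*
- *(c) $\mathbb E\,Q_N(B_{R_N}^c)\to0$ for all constants $R_N\to\infty$.*

*Then $\mathbb E\,d(Q_N,G_N)\to0$, where $G_N=\mathcal N(Z_N,V^{-1})$.*

*Proof.* Fix $R$ and $a$. On the product of the probability space with $B_R$, consider
$$1_{A_N}\,1_{\{\|Z_N\|\le a\}}\,|q_N-g_N|.$$
On $B_R$, the function $g_N$ is bounded by a constant when $\|Z_N\|\le a$. So the displayed functions tend to zero in measure by (a) and are eventually bounded in $L^2$ by (b). They are therefore uniformly integrable and tend to zero in $L^1$. As $a$ is arbitrary, $\int_{B_R}|q_N-g_N|\to0$ in probability. This holds for each $R$, so for some constants $1\le R_N\to\infty$,
$$\delta_N:=\int_{B_{R_N}}|q_N-g_N|\to0\quad\text{in probability}.$$

Pairing $h$ with $-h$ gives $\int_{B_{R_N}}g_N\ge\kappa:=\int_{B_1}e^{-h^\top Vh/2}\,dh>0$. For nonnegative $q,g$ with positive finite integrals, the triangle inequality gives
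$$\Big\|\frac q{\int q}-\frac g{\int g}\Big\|_1\le\frac{2\|q-g\|_1}{\int g}.$$
Apply this on $B_{R_N}$, noting that $G_N$ has density proportional to $g_N$. Conditioning on a set moves a probability measure by at most the mass outside that set, so
$$d(Q_N,G_N)\le\delta_N/\kappa+Q_N(B_{R_N}^c)+G_N(B_{R_N}^c).$$
(The bound is trivial if $Q_N(B_{R_N})=0$.) All three terms tend to zero in probability, and $d\le1$. ∎

### A.2 Proof of Theorem 3.1

Define
$$f_h=\ell_{\theta_\circ+h/N^{1/2}}-\ell_{\theta_\circ},\qquad r_h=N^{1/2}f_h-h^\top\dot\ell,\qquad L_N(h)=M\,\mathbb P_N^*f_h,$$
$$W_N=N^{1/2}J^{-1}(\mathbb P_N^*-\mathbb P_N)\dot\ell,\qquad Z_N=\Delta_N+W_N,\qquad V=cJ.$$
The posterior $Q_N$ of $h=N^{1/2}(\theta-\theta_\circ)$ given $X^*_{1:M}$ has density proportional to
$$q_N(h)=e^{L_N(h)}\,\pi_0(\theta_\circ+h/N^{1/2})/\pi_0(\theta_\circ),$$
taken to be zero outside the parameter space. The prior ratio tends to one uniformly on balls. Condition (c) of Lemma A.1 follows from (v) and (vi) by taking expectations. We check (a) and (b), and then average.

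**Step 1: Expansion at a point.** Fix $h$. By (i), $r_h\to0$ in $P$-probability. By (ii), $N^{1/2}|f_h|\le\|h\|m$ for large $N$. Hence $\|\dot\ell\|\le m$ almost surely, and $Pr_h^2\to0$ by dominated convergence.

For any $u\in L^2(P)$, conditioning on the data gives
$$N\,\mathbb E\big[\{(\mathbb P_N^*-P)u\}^2\big]=N\operatorname{Var}(\mathbb P_Nu)+N\,\mathbb E\operatorname{Var}(\mathbb P_N^*u\mid X_{1:N})\le(1+1/c_N)\,Pu^2.\tag{2}$$
In particular, $Z_N=N^{1/2}J^{-1}(\mathbb P_N^*-P)\dot\ell$ is bounded in probability. By the definitions,
$$L_N(h)=c_N\big\{NPf_h+h^\top JZ_N+N^{1/2}(\mathbb P_N^*-P)r_h\big\}.\tag{3}$$
The first term in braces tends to $-h^\top Jh/2$ by (iii). The last tends to zero in probability by (2). This proves (a).

**Step 2: A second moment.** Since $Pm^2<\infty$, the strong law gives $m(X_n)^2/n\to0$, and hence $\max_{n\le N}m(X_n)=o(N^{1/2})$, almost surely. So $A_N=\{\max_{n\le N}m(X_n)\le N^{1/2}\}$ has probability tending to one.

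Fix $R$, let $N$ be large enough that $\theta_\circ+B_R/N^{1/2}\subseteq U$, and let $h\in B_R$. From $t\le e^{t-1}$,
$$\mathbb E^*e^{2L_N(h)}=(\mathbb P_Ne^{2f_h})^M\le\prod_{n=1}^N\exp\big\{c_N(e^{2f_h(X_n)}-1)\big\}.\tag{4}$$
On $A_N$ we have $|f_h(X_n)|\le R$ for all $n\le N$. By Taylor's theorem there is a constant $C$, depending only on $R$ and $\sup_Nc_N$, such that
$$\exp\{c_N(e^{2y}-1)\}\le1+2c_Ny+Cy^2\qquad(|y|\le R).$$
Take $C\ge\sup_Nc_N^2$, so that the right side is nonnegative for all real $y$. After inserting this bound in (4), we may therefore drop the indicator of $A_N$ and use independence:
$$\mathbb E\{1_{A_N}e^{2L_N(h)}\}\le(1+2c_NPf_h+CPf_h^2)^N\le\exp(CR^2Pm^2).\tag{5}$$
The last inequality uses $Pf_h\le0$, which holds because $\theta_\circ$ is a maximizer, and $Pf_h^2\le R^2Pm^2/N$. Integrating over $B_R$ proves (b).

**Step 3: Averaging.** Lemma A.1 gives $\mathbb E\,d(Q_N,\mathcal N(Z_N,V^{-1}))\to0$. Translate both measures by $-\Delta_N$ and apply $\mathbb E^*$. Averaging does not increase total variation, so
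$$\mathbb E\,d\big(\bar Q_N,\ \mathbb E^*\mathcal N(W_N,V^{-1})\big)\to0.\tag{6}$$

Given the data, $W_N$ is a sum of $M$ independent centered vectors, each of norm at most $2\|J^{-1}\|N^{1/2}M^{-1}\max_{n\le N}m(X_n)$. Almost surely, this bound tends to zero and the conditional covariance of $W_N$ tends to $J^{-1}IJ^{-1}/c$. By Lindeberg's central limit theorem, $W_N$ then converges in conditional distribution to $W\sim\mathcal N(0,J^{-1}IJ^{-1}/c)$.

The density $\phi$ of $\mathcal N(0,V^{-1})$ is bounded and continuous, so $\mathbb E^*\phi(h-W_N)\to\mathbb E\phi(h-W)$ for every $h$. The limit is the density of $\mathcal N(0,\Sigma)$. Pointwise convergence of probability densities implies convergence in total variation (Scheffé's lemma), so
$$d\big(\mathbb E^*\mathcal N(W_N,V^{-1}),\ \mathcal N(0,\Sigma)\big)\to0\quad\text{almost surely}.\tag{7}$$
Together, (6) and (7) prove the theorem. ∎

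### A.3 Proof of Theorem 3.2

Step 1 and (7) did not use (v). Since $Pr_h\to0$ and $N^{1/2}Pf_h\to0$, we have $P\dot\ell=0$. Also, $\theta_N\to\theta_\circ$ almost surely.

Now redefine $f_h$, $r_h$, $L_N$, $q_N$ and $Q_N$ with center $\theta_N$ in place of $\theta_\circ$, leaving $\dot\ell$ unchanged. Then $\mathbb E^*Q_N=\bar Q_N$. We claim that almost surely, for almost every $h$,
$$|f_h(X_n)|\le\|h\|\,m(X_n)/N^{1/2}\ \text{ for all }n,\qquad\text{and}\qquad\mathbb P_Nr_h^2\to0,\tag{8}$$
where the inequality applies whenever $\theta_N$ and $\theta_N+h/N^{1/2}$ lie in $U$.

In the $C^1$ case, continuity makes (ii) hold outside a single null set, which gives the inequality. Let $w_\delta=\sup_{\|\theta-\theta_\circ\|\le\delta}\|\nabla\ell_\theta-\dot\ell\|\le2m$. Eventually $|r_h|\le\|h\|w_\delta$, so $\limsup_N\mathbb P_Nr_h^2\le\|h\|^2Pw_\delta^2$. This tends to zero as $\delta\downarrow0$.

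If $I=0$, then $\theta_N=\theta_\circ$. By Fubini's theorem it suffices to treat a fixed $h$, for which the inequality is (ii). For $a>0$ and large $N$,
$$\mathbb P_Nr_h^2\le\mathbb P_N\min(r_h^2,a)+\mathbb P_N(4\|h\|^2m^2-a)_+.$$
The first term has mean tending to zero. By Hoeffding's inequality, it exceeds its mean by $\epsilon$ with probability at most $e^{-2N\epsilon^2/a^2}$, so it tends to zero almost surely. The almost sure limit of the second term vanishes as $a\to\infty$. This proves (8).

Fix a data sequence for which these almost sure statements and those of Appendix A.2 hold, $(\bar Q_N)$ is tight, and (Q) holds. Apply Lemma A.1 under $\mathbb E^*$, with $W_N$ in place of $Z_N$. Tightness gives (c). Next,
$$L_N(h)=c_N\big\{N\mathbb P_Nf_h+h^\top JW_N+N^{1/2}(\mathbb P_N^*-\mathbb P_N)r_h\big\}.$$
The last term in braces is conditionally centered with variance at most $\mathbb P_Nr_h^2/c_N$, so (Q) and (8) give (a).

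For large $N$ and almost every $h\in B_R$, (8) gives $|2f_h(X_n)|\le1$ for all $n\le N$. Using $e^y\le1+y+y^2$ for $|y|\le1$ in (4),
$$\mathbb E^*e^{2L_N(h)}\le\exp\{2c_NN\mathbb P_Nf_h+4c_NR^2\mathbb P_Nm^2\}.$$
This is bounded by (Q), so (b) holds with $A_N$ the whole space. The lemma and (7) prove the first assertion.

Finally, assume the $C^3$ condition. Taylor's theorem and (iii) give $P\nabla^2\ell_{\theta_\circ}=-J$. By the law of the iterated logarithm, $\Delta_N$ and $N^{1/2}(\mathbb P_N\nabla^2\ell_{\theta_\circ}+J)$ are almost surely $O((\log\log N)^{1/2})$. A third-order Taylor expansion therefore gives, almost surely and uniformly in $\|u\|\le\log N$,
$$N\mathbb P_N(\ell_{\theta_\circ+u/N^{1/2}}-\ell_{\theta_\circ})=u^\top J\Delta_N-\tfrac12u^\top Ju+o(1).$$
Subtracting the value at $u=\Delta_N$ from the value at $u=\Delta_N+h$ yields (Q). ∎

### A.4 Proof of Proposition 3.3

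**Part 1.** Let $I\ne0$, and suppose that the convergence in (v) is almost sure for each deterministic $C_N\to\infty$. By Theorem 3.1, $d(\bar Q_N,\mathcal N(0,\Sigma))\to0$ almost surely along some deterministic infinite set $\mathcal S$ of sample sizes.

For each $a>0$, the central limit theorem gives $\lim_N\Pr(\|\Delta_N\|>a)>0$. So the tail event $\{\limsup_{N\in\mathcal S}\|\Delta_N\|\ge a\}$ has positive probability, and hence probability one. We can thus choose $n_1<n_2<\cdots$ such that, with probability at least $1-2^{-j}$, some $N\in\mathcal S\cap[n_j,n_{j+1})$ has $\|\Delta_N\|>2j$.

Put $C_N=jc_N^{1/2}$ on $[n_j,n_{j+1})$. Almost surely such an $N$ exists for every large $j$, and along these $N$,
$$\Pi_N^*(\|\theta-\theta_\circ\|>C_N/M^{1/2})\ge\bar Q_N(B_j)\to1.$$
This is a contradiction.

**Part 2.** By Part 1, $I=0$. Hence $\Delta_N=0$, and (v′) says that $(\bar Q_N)$ is almost surely tight. Theorem 3.2 applies.

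**Part 3.** Let $\Theta=(-1,1)$ with the uniform prior, and let $M=N$. Choose a smooth $b:\mathbb R\to[0,1]$ supported in $(1,2)$ and equal to one on $H=[4/3,5/3]$.

An observation is a triple $(K,Y,\eta)$. Under $P_\theta$, the integer $K\ge2$ satisfies $P_\theta(K\ge k)=\alpha_k:=1/\log k$ for $k\ge3$, and
$$Y\mid K\sim\mathcal N(\mu_\theta,1),\qquad\mu_\theta=\sum_{k=3}^K2^{-k}b(2^k\theta).$$
Independently, $\eta\sim\operatorname{Bernoulli}(e^{-\theta^2/2}/2)$. Let $P$ be $P_0$ conditioned on $\eta=1$. Then, $P$-almost surely,
$$\ell_\theta-\ell_0=-\theta^2/2+Y\mu_\theta-\mu_\theta^2/2.$$

The summands of $\mu_\theta$ have disjoint supports, so (ii) holds with $m=1+\|b'\|_\infty(1+|Y|)$. Since $\alpha_k\to0$, we have $P\mu_\theta^2=o(\theta^2)$. Thus $\theta_\circ=0$ is the unique maximizer and $J=1$. For each $K$, the function $\mu_\theta$ is smooth and vanishes near zero, so $\dot\ell=0$ and $\nabla^2\ell_0=-1$ almost surely. Hence $I=0$, $\Delta_N=0$ and $\Sigma=1$.

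For $k\ge3$, put
$$s_{N,k}=N4^{-k},\qquad S_{N,k}=2^{-k}\sum_{n\le N}Y_n1_{\{K_n\ge k\}},$$
and define $S^*_{N,k}$ likewise from the bootstrap sample. If $\theta=h/N^{1/2}\in(2^{-k},2^{1-k})$, then
$$L_N(h)=-h^2/2+b(2^k\theta)S^*_{N,k}-\tfrac12b(2^k\theta)^2s_{N,k}\,\mathbb P_N^*(K\ge k).\tag{9}$$
For all other $\theta\in\Theta$, $L_N(h)=-h^2/2$.

*Condition (v′) holds.* With $\lambda=2^{-k}/(8\alpha_k)\le1$,
$$Pe^{\lambda Y1_{\{K\ge k\}}}=1+\alpha_k(e^{\lambda^2/2}-1)\le e^{\alpha_k\lambda^2}.$$
So $\exp\{(S_{N,k}-s_{N,k}/8)/(8\alpha_k)\}$ is a nonnegative supermartingale in $N$ starting at one. By Ville's inequality, the probability that it ever exceeds $t$ is at most $1/t$. Therefore
$$\Gamma:=\sup_{N\ge0,\,k\ge3}(S_{N,k}-s_{N,k}/8)\quad\text{satisfies}\quad\Pr(\Gamma>a)\le\sum_{k\ge3}k^{-a/8},$$
and $0\le\Gamma<\infty$ almost surely.

Given the data, $S^*_{N,k}$ has mean $S_{N,k}$ and variance at most $s_{N,k}\mathbb P_NY^2$. By Chebyshev's inequality, the conditional probability that $S^*_{N,k}>\Gamma+a+s_{N,k}/4$ for some $k$ is at most
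$$\mathbb P_NY^2\sum_k\frac{s_{N,k}}{(a+s_{N,k}/8)^2}\le\frac{87\,\mathbb P_NY^2}{a}.$$
Here we split the sum at $s_{N,k}=a$ and bounded each part by a geometric series.

Outside that event, (9) gives $L_N(h)\le\Gamma+a-h^2/4$ for all $h$, because $s_{N,k}\le h^2$ on the $k$th interval. Also $\int_{-1}^0e^{L_N(h)}dh\ge e^{-1/2}$. Hence
$$\bar Q_N(B_R^c)\le87\,\mathbb P_NY^2/a+e^{\Gamma+a+1/2}\int_{|h|>R}e^{-h^2/4}\,dh.$$
Taking $a$ large and then $R$ large shows that $(\bar Q_N)$ is almost surely tight, which is (v′).

*Convergence fails.* Put $T_k=S_{4^k,k}$, and let $\mathcal F_k$ be generated by all the $K_n$ and by $Y_1,\ldots,Y_{4^k}$. Given $\mathcal F_{k-1}$, the variable $T_k$ is normal with variance
$$v_k=4^{-k}\,\#\{4^{k-1}<n\le4^k:K_n\ge k\}.$$
Since $\mathbb Ev_k=3\alpha_k/4$ and $\operatorname{Var}v_k\le4^{-k}$, Chebyshev's inequality and the Borel–Cantelli lemma give $v_k\ge2\alpha_k/3$ eventually, almost surely. For such $k$,
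$$\Pr(|T_k|>1\mid\mathcal F_{k-1})\ge\Pr\big\{\mathcal N(0,1)>(\tfrac32\log k)^{1/2}\big\}=k^{-3/4+o(1)}.$$
Adapted events whose conditional probabilities have a divergent sum occur infinitely often (Lévy's extension of the Borel–Cantelli lemma). Thus $|T_k|>1$ infinitely often, almost surely.

At $N=4^k$, equation (9) gives
$$Q_N(H)=\exp\big\{S^*_{N,k}-\tfrac12\mathbb P_N^*(K\ge k)\big\}\,Q_N(-H).$$
The strong law, applied at each fixed threshold, shows that $\mathbb P_N\{(1+Y^2)1_{\{K\ge k\}}\}\to0$ almost surely. So the exponent differs from $T_k$ by a term tending to zero in conditional probability.

Along those $k$ with $|T_k|>1$, one of $\bar Q_N(H)$ and $\bar Q_N(-H)$ is therefore at least $e^{1/2}$ times the other, up to an $o(1)$ error. Weak convergence to $\mathcal N(0,1)$ would force both to have the same positive limit. ∎

**Remark A.2.** Delete $K$ and $Y$ from this model and take $\pi_0(\theta)\propto\theta^2$. Then (i)–(vi), (v′) and (Q) all hold, but $\bar Q_N$ converges to the distribution with density proportional to $h^2e^{-h^2/2}$. So the condition on the prior in Section 3.1 cannot be omitted.
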